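# Pattern Identity Moment Estimation for Linear Regression with Arbitrary Patterns of Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clinical records the measured covariates change from patient to patient, and often no record is complete. The consistency theorem of Zhan, Li and Zhang for their imputation estimator PRIME relies on smoothness and on complete cases. We introduce pattern identity moment estimation (PIME), which uses polynomial identities whose unobserved terms cancel across patterns. For any family of patterns, and without smoothness, PIME is root-$n$ normal and semiparametrically efficient, provided the coefficients are identified and a rank condition holds. Both conditions are necessary. Missingness may depend on the regression error, and some pairs of covariates may never be observed together. Under a conditional mean restriction we also classify the designs by an integer $\nu$ computed from the patterns alone. For generic covariate laws, the $p$ coefficients are efficiently estimable if $\nu>p$ and unidentified if $\nu<p$.

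**Keywords:** missing covariates, nonmonotone patterns, semiparametric efficiency, identification, linear regression

## 1 Introduction

A medical study often regresses an outcome on many markers, only some of which are measured on each patient. Complete-case analysis then discards most of the sample, or all of it. For such individual-specific patterns, Zhan, Li and Zhang [1] built on Lin, Liu and Lan [2] and proposed PRIME, which imputes by kernel smoothing along random projections. Their main theorem asserts consistency and gives no rate. It assumes twice differentiable densities and conditional means. Its proof also uses their Assumption (A9), under which every incomplete pattern lies inside a larger one. This forces complete cases to occur.

Stronger results are of two kinds. The first needs every pair of covariates to be observed together. Second moments then give root-$n$ estimators [3, 4], and Risebrow and Berrett [5] recently obtained minimax rates that depend on the pairwise sample sizes.

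The second kind concerns efficiency. Robins, Rotnitzky and Zhao [6] characterized the efficient score when complete cases have positive probability. Berrett [7] constructed efficient estimators of mean functionals for nonmonotone patterns, using a complete sample and Hölder conditions. Xu et al. [8] give tractable approximations to the efficient estimator. Muris [9] optimally combines the moments available within each pattern, and Cheng et al. [10] prove optimality for Gaussian covariates. Graham et al. [11] give a general calculus of influence functions for fused data.

When some variables are never observed together, the usual tools are instruments common to the samples [12, 13] and partial identification [14]. To our knowledge, neither an efficient estimator nor a description of all moment restrictions is available for linear regression with an arbitrary family of patterns.

In this paper we supply both, with a new estimator. Our results improve the theorem of [1] in three ways. First, consistency is strengthened to asymptotic normality with the smallest possible variance, and smoothness is removed. Second, the need for complete cases is replaced by necessary and sufficient conditions. Third, we determine for which patterns these conditions hold generically. They can hold even if every covariate has a partner with which it is never observed.

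Several ingredients are classical: reaching the efficiency bound with a growing list of moments [15], ridge weighting of the moments [16], and minimum distance estimation [17]. The new step is to show that our list misses no information when there are no complete cases. We rewrite the unbiased estimating functions as solutions of a system of differential equations with constant coefficients, and apply the Ehrenpreis–Malgrange approximation theorem [18].

Section 2 defines the method and Section 3 states the theorems. Section 4 works out three designs, and Section 5 concludes. Proofs are in the Appendix.

## 2 Pattern identity moment estimation (PIME)

### 2.1 Model and estimation by PIME

Let $X\in\mathbb R^p$, with $p$ fixed, and let $A\subseteq\{1,\dots,p\}$ be the set of observed covariates. We see $n$ independent copies of $O=(A,X_A,Y)$. Let $\mathcal A$ be the family of patterns $a$ with $\pi_a=P(A=a)>0$. Each covariate belongs to at least one pattern. Almost surely all patterns eventually appear in the sample, so we treat $\mathcal A$ as known.

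Fix an integer $r\ge1$. The model $\mathcal M$ consists of the laws with finite $r$th moments such that
$$
Y=X^\top\beta+\varepsilon,\qquad A\perp X,\qquad E(\varepsilon^k\mid X,A=a)=\mu_{ak}\quad(a\in\mathcal A,\ 1\le k\le r).\tag{1}
$$
Here $\beta$ lies in a compact set $\mathcal B$ and the array $\mu$ lies in a given linear space $L$. We write $\theta=(b,\mu)$ for a parameter value and $\theta_0=(\beta_0,\mu^0)$ for the true one. We also treat the submodel $\mathcal M^\circ$ of data missing completely at random. There $A\perp(X,Y)$, and the arrays in $L$ do not depend on $a$.

The choice $r=1$, $L=\{0\}$ gives the conditional mean formula on which the proof in [1] rests. Taking $r=2$ adds homoscedasticity. If $L$ is unrestricted, $\mathcal M$ allows any mechanism with $(A,\varepsilon)\perp X$, including the nonignorable one simulated in [1].

Some restriction involving both $A$ and $\varepsilon$ is needed, although [1] states none. Let $X_1,X_2$ be uniform on $[-1,1]$ and $\varepsilon$ be standard normal, all independent, and observe $X_2$ exactly when $X_2\varepsilon>0$. Then $A\perp X$ and $E(\varepsilon\mid X)=0$. Yet the second coordinate of the population PRIME equation at $\beta_0$ equals $E(X_2\varepsilon)_+>0$.

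A *pattern identity* is a family of polynomials $h_{ak}(x_a,b)$ such that
$$
\sum_{a\in\mathcal A}\sum_{k=0}^r h_{ak}(x_a,b)\,(x^\top b)^k=0\qquad\text{for all }x,b.\tag{2}
$$
To obtain one, take a polynomial in $(x,t,b)$, of degree at most $r$ in $t$, that vanishes at $t=x^\top b$. If each monomial can be assigned to a pattern containing its covariates, let $h_{ak}t^k$ collect those assigned to $a$. For example, with patterns $\{1\}$ and $\{2\}$ we may use
$$
(b_1x_1-b_2x_2)(t-x^\top b)=(b_1x_1t-b_1^2x_1^2)-(b_2x_2t-b_2^2x_2^2).
$$
The unobserved product $x_1x_2$ cancels.

Define $H_{a0}=1$ and $H_{ak}(y)=y^k-\sum_{i=1}^k\binom ki\mu_{ai}H_{a,k-i}(y)$. At $\theta_0$, induction gives $E\{H_{ak}(Y)\mid X,A=a\}=(X^\top\beta_0)^k$. Since $A\perp X$, each identity yields
$$
\psi_a(\theta)=\sum_{k=0}^rh_{ak}(X_a,b)H_{ak}(Y),\qquad \sum_aE\{\psi_a(\theta_0)\mid A=a\}=0.\tag{3}
$$

The identities of any given degree are the solutions of a finite linear system. List the functions (3) for a basis of all identities. In $\mathcal M^\circ$, also interleave the functions $\psi_a=h_a(X_a)\tanh^l(Y)$, $l\ge0$, where $(h_a)$ runs through a basis of the polynomial families with $\sum_ah_a=0$. These are unbiased as well. If the polynomials $h$ in the $m$th item have maximal degree $d_m$, scale them so that their absolute coefficients sum to $1/(m\,d_m!)$.

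From now on $\psi_a(\theta)$ denotes the whole list, and a subscript $B$ denotes truncation to its first $B$ items. Let $n_a$ count the subjects with pattern $a$, and let $\hat E_a$ and $\widehat{\mathrm{Var}}_a$ be the sample mean and covariance among them. Put
$$
\hat U(\theta)=\sum_a\hat E_a\psi_{a,B}(\theta),\qquad \hat D(\theta)=-\partial_\theta\hat U(\theta),\qquad \hat\Omega(\theta)=\sum_a\frac n{n_a}\widehat{\mathrm{Var}}_a\,\psi_{a,B}(\theta).
$$

We need a consistent starting value. The following *minimum distance estimator* of $\beta$ is always defined. Encode $O$ by the observation indicators, the zero-filled covariates and $Y$. Choose a law in the model whose distribution of $O$ minimizes, to within $1/n$, the Wasserstein distance $W_r$ to the empirical distribution. Take its coefficient vector. The choice is measurable if it is made from a countable dense set.

Given $b$, we obtain $\mu$ from the identities
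$$
t^{k-1}(t-x^\top b),\qquad\text{with }t^k\text{ assigned to }a\qquad(a\in\mathcal A,\ 1\le k\le r).\tag{4}
$$
Their equations express $\mu_{ak}$ as a polynomial in $b$, observable moments, and the entries of $\mu$ of order below $k$.

**Algorithm 1 (PIME).** Let $B=B_n\to\infty$ at any rate, and let $\lambda_n=1/\log n$.

1. Start from the minimum distance estimator, or any other consistent estimator of $\beta$. Solve the sample equations from (4) for $\mu$ and project onto $L$.
2. Repeat $\theta\leftarrow\theta+(\hat D^\top\hat D)^{-1}\hat D^\top\hat U$ for $\lceil\log n\rceil$ steps. Call the result $\tilde\theta$.
3. With all quantities evaluated at $\tilde\theta$, return
$$
\hat{\mathcal I}=\hat D^\top(\hat\Omega+\lambda_nI)^{-1}\hat D,\qquad
\hat\theta=\tilde\theta+\hat{\mathcal I}^{-1}\hat D^\top(\hat\Omega+\lambda_nI)^{-1}\hat U.
$$

A step involving a singular matrix is skipped.

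### 2.2 Explicit instruments

For $r=1$ the identities have a combinatorial description. Let $\mathcal K$ be the family of all subsets of patterns. Call a function of $x$ *observable* if it is a sum of functions of the $x_a$, $a\in\mathcal A$. Let $\mathcal G_b$ be the space of polynomials $g$ for which both $g$ and $g\cdot x^\top b$ are observable. We call its elements *instruments*.

For $J\in\mathcal K$, let $\mathcal C_J$ be the space of real arrays $(c_W)_{W\subseteq J^c}$ such that
$$
c_T=0\quad\text{and}\quad\sum_{j\in T}c_{T\setminus\{j\}}=0\qquad\text{whenever }T\subseteq J^c,\ J\cup T\notin\mathcal K.\tag{5}
$$
The instruments will turn out to be spanned by
$$
\phi(x_J)\sum_Wc_W\prod_{j\in W}b_jx_j,\qquad J\in\mathcal K,\ c\in\mathcal C_J.\tag{6}
$$
Call covariate $j$ a *hub* if $\{j,k\}\in\mathcal K$ for all $k$. Define
$$
\nu=\infty\ \text{ if there is a hub},\qquad \nu=\dim\mathcal C_\emptyset-1\ \text{ otherwise}.
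$$

## 3 Theoretical properties

We use the following assumptions on the true law $P$.

**(C1)** $X$ is bounded, $E\varepsilon^{2r}<\infty$, and $\beta_0$ is interior to $\mathcal B$.

**(C2)** $E(|\varepsilon|^{2r+\eta}\mid X,A)$ is bounded for some $\eta>0$. Given $(X,A)$, the error has a density that is bounded away from zero and infinity on each bounded interval, uniformly in $(X,A)$.

**(C3)** One of the following holds.

- (a) Complete cases have positive probability.
- (b) No entry of $\beta_0$ is zero, and $X$ lies in an open convex set on which it has a density bounded away from zero and infinity.
- (c) $r=1$, no entry of $\beta_0$ is zero, and no covariate is constant. With respect to the product of its marginals, $X$ has a density bounded away from zero and infinity.

No continuity is assumed. Boundedness is Assumption (A7) of [1], and Theorem 1 of [1] also assumes nonzero coefficients. Cases (a) and (c) allow discrete covariates. Assumption (C3) is used only for the lower bounds.

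We say that $\beta_0$ is *identified* if every law in the model with the same distribution of $O$ has coefficient $\beta_0$. Put
$$
U(\theta)=\sum_aE\{\psi_a(\theta)\mid A=a\},\quad D=-\partial_\theta U(\theta_0),\quad \Omega=\sum_a\pi_a^{-1}\mathrm{Var}\{\psi_a(\theta_0)\mid A=a\}.
$$
The *rank condition* is that $D$ is injective.

A *smooth path* is a family $P_t$ in the model with parameter $\theta_0+t\dot\theta+o(t)$ and $dP_t/dP=1+ts+o(t)$ uniformly, for a bounded score $s$. An estimator is *regular* if $\sqrt n$ times its error has the same limit law under $P_{1/\sqrt n}$ for all smooth paths.

**Theorem 1.** *The following hold for every family of patterns, in each of the models $\mathcal M$ and $\mathcal M^\circ$.*

*(i) If $\beta_0$ is identified, the minimum distance estimator converges to it almost surely. Otherwise no estimator is consistent at all laws of the model that share the distribution of $O$.*

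*(ii) Suppose that $\beta_0$ is identified and that (C1) and the rank condition hold. Then $\tilde\theta-\theta_0=O_p(n^{-1/2})$. If (C2) also holds, then $\mathcal I=\lim_{B\to\infty}D_B^\top\Omega_B^{+}D_B$ is finite and positive definite, where $+$ denotes the pseudoinverse. Moreover, $\hat\theta$ is regular and*
$$
\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,\mathcal I^{-1}),\qquad\hat{\mathcal I}\xrightarrow{p}\mathcal I.
$$

*(iii) Suppose that (C1)–(C3) hold. Under the rank condition, the limit law of every regular estimator of $\beta$ is a convolution of $N(0,V)$ with some law, where $V$ is the $\beta$ block of $\mathcal I^{-1}$. Thus the estimator in (ii) is efficient. If the rank condition fails, no regular estimator of $\beta$ exists.*

The next theorem makes the two conditions explicit.

**Theorem 2.** *Let $r=1$, and let $L$ contain the constant array, so that the regression has an intercept. Suppose that (C1) holds and no entry of $\beta_0$ is zero. In either model:*

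*(i) If $b$ has no zero entry, $\mathcal G_b$ is spanned by the functions (6) with polynomial $\phi$. Its dimension modulo constants is $\nu$.*

*(ii) The rank condition holds if and only if the vectors $\mathrm{Cov}\{g(X),X\}$, $g\in\mathcal G_{\beta_0}$, span $\mathbb R^p$.*

*(iii) If a law in the model has coefficient $b$ and the same distribution of $O$ as $P$, then*
$$
\mathrm{Cov}\{g(X),X^\top(\beta_0-b)\}=0\qquad\text{for all }g\in\mathcal G_b.\tag{7}
$$
*Conversely, suppose that (C2) holds and (C3)(b) holds on a box. Then every solution $b$ of (7) sufficiently close to $\beta_0$ arises from such a law.*

**Corollary 1.** *Let $r$, $L$ and $\beta_0$ be arbitrary. Suppose that every pair of covariates lies in some pattern, $X$ and $Y$ have second moments, and $\mathrm{Var}(X)$ is nonsingular. Then $\beta_0$ is identified, and under (C1) the rank condition holds.*

In the setting of [1] there are complete cases. There PIME is efficient under (C1) and (C2), whatever the nondegenerate law of $X$ and whether or not some coefficients vanish.

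Given $\beta_0$, we say that a statement holds *generically* if it holds whenever a certain nonzero polynomial in finitely many moments of $X$ does not vanish. Small bounded changes of the density move these moments in every direction. Generic densities therefore form an open dense set in the supremum norm.

**Theorem 3.** *In the setting of Theorem 2, consider the laws satisfying (C2), and (C3)(b) on a given box.*

*(i) $\beta_0$ is identified at all these laws if and only if every pair of covariates lies in some pattern.*

*(ii) If $\nu>p$, then generically $\beta_0$ is identified and the rank condition holds, so PIME is efficient.*

*(iii) If $\nu=p$, then generically the rank condition holds and $\beta_0$ is identified within a neighborhood.*

*(iv) If $\nu<p$, there is no regular estimator at any of these laws. Generically, the coefficients compatible with the distribution of $O$ form, near $\beta_0$, a manifold of dimension $p-\nu$.*

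Part (i) explains why worst-case rates such as those in [5] require all pairs. Part (ii) shows that at most covariate laws much less is needed.

## 4 Examples

We illustrate the results analytically on three designs. None has complete cases, so PRIME is undefined for all of them.

### 4.1 Scenario 1: One covariate missing from each record

Let $\mathcal A=\{\{1,2\},\{1,3\},\{2,3\}\}$. Corollary 1 applies, and least squares based on pairwise within-pattern covariances gives a starting value. By (5), the instruments are spanned by $\phi(x_1)$, $\phi(x_1)(b_2x_2-b_3x_3)$ and their permutations. The second family is usable only because the triple products cancel.

### 4.2 Scenario 2: One routine covariate

Let the patterns be $\{1,j\}$, $2\le j\le p$. Covariate 1 is a hub. If $1,X_1,E(X_2\mid X_1),\dots,E(X_p\mid X_1)$ are linearly independent, the instruments $\phi(x_1)$ give identification and the rank condition. This is the familiar two-sample instrumental variable argument [12, 13].

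### 4.3 Scenario 3: Mutually exclusive measurements

Let $p=2m$ and group the covariates into $m$ pairs. Each subject has exactly one member of each pair measured, and all $2^m$ patterns occur. There is no hub.

For $J=\emptyset$, condition (5) says that exchanging an element of $W$ for its partner changes the sign of $c_W$. The instruments are therefore spanned by the products
$$
\prod_{l\in I}(b_{2l-1}x_{2l-1}-b_{2l}x_{2l}),\qquad I\subseteq\{1,\dots,m\},
$$
and $\nu=2^m-1$. By Theorem 3, the coefficients are generically unidentified for $m\le2$, and generically estimable efficiently at the root-$n$ rate for $m\ge3$.

## 5 Conclusions

Polynomial identities between patterns lead to an efficient estimator of a linear regression with missing covariates, with no smoothing and no complete cases. They also show which designs permit estimation.

The results have limits. The dimension is fixed, efficiency is asserted at each fixed law, and we have not studied finite-sample behavior. The minimum distance starting value is not computationally practical, although simple substitutes exist in Scenarios 1 and 2. For $\nu=p$ we prove only local identification. Without complete cases, we do not settle efficiency when some coefficients vanish, or in the model with fully independent errors.

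## Appendix

We begin with two lemmas. The first uses a refinement of the ANOVA decomposition, in either of two settings:

- $V_j$ is the space of polynomials in $x_j$, and $N_j=x_j^2V_j$.
- $V_j=L^2(\omega_j)$ for a compactly supported, nondegenerate law $\omega_j$, and $N_j=\{1,x_j\}^\perp$.

In both, $V_j=\mathbb R\oplus\mathbb Rx_j\oplus N_j$. Put $N_J=\bigotimes_{j\in J}N_j$, with $N_\emptyset=\mathbb R$. Let $b$ have no zero entry, and write $z_j=b_jx_j$ and $z^W=\prod_{j\in W}z_j$. Every $g\in\bigotimes_jV_j$ has a unique expansion
$$
g=\sum_{J\cap W=\emptyset}g_{J,W}(x_J)\,z^W,\qquad g_{J,W}\in N_J.\tag{8}
$$
A function of $x_a$ has only terms with $J\cup W\subseteq a$. So $g$ is observable exactly when only terms with $J\cup W\in\mathcal K$ occur.

**Lemma 1.** *Both $g$ and $g\cdot x^\top b$ are observable if and only if $g$ is a finite sum of functions (6). In that case $(g_{J,W})_W$ takes values in $\mathcal C_J$ for each $J\in\mathcal K$.*

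*Proof.* If $J\cup W\in\mathcal K$, then
$$
x^\top b\;\phi(x_J)z^W=\sum_{j\in J\cup W}z_j\,\phi(x_J)z^W+\sum_{j\notin J\cup W}\phi(x_J)z^{W\cup\{j\}},
$$
and the first sum is observable. For a function (6), the unobservable terms of the second sum cancel by (5).

Conversely, let $g$ be observable and $J\cup T\notin\mathcal K$. The $(J,T)$ coefficient of $g\cdot x^\top b$ is $\sum_{j\in T}g_{J,T\setminus\{j\}}$. If all these coefficients vanish, $(g_{J,W})_W$ takes values in $\mathcal C_J$. Expanding it in a basis of $\mathcal C_J$ gives the form (6). ∎

**Lemma 2.** *Let $X$ be bounded, assume (C3), and let $q\in\{0,r\}$. Suppose that square-integrable functions $h_{ak}(X_a)$ satisfy*
$$
\sum_a\sum_{k=0}^qh_{ak}(X_a)(X^\top\beta_0)^k=0\quad\text{a.s.}\tag{9}
$$
*Then $(h_{ak})$ is a limit in $L^2(P)$ of pattern identities with $k\le q$, evaluated at $b=\beta_0$.*

*Proof.* Polynomials are dense in $L^2$ of any compactly supported law. In case (a), approximate by polynomials every $h_{ak}$ except the entry with $k=0$ for the complete pattern. Define that entry by (2). It converges too, since $X$ is bounded.

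In cases (b) and (c) it suffices to approximate by polynomials that satisfy (9) identically. Indeed, substituting $b_jx_j/\beta_{0j}$ for $x_j$ turns such polynomials into a pattern identity, and leaves them unchanged at $b=\beta_0$. Write $\ell=x^\top\beta_0$.

*Case (b).* Let $\mathcal X$ be the convex set. We may work in $L^2(\mathcal X)$ with Lebesgue measure. Define
$$
u_{ak}=\sum_{i=k}^q\frac{i!}{(i-k)!}\,h_{ai}\,\ell^{i-k},\qquad u_{a,q+1}=0.
$$
This triangular transformation and its inverse have polynomial coefficients, so both are bounded on $L^2(\mathcal X)$. In the sense of distributions,
$$
\partial_ju_{ak}-\beta_{0j}u_{a,k+1}=\sum_{i=k}^q\frac{i!}{(i-k)!}\,(\partial_jh_{ai})\,\ell^{i-k}.
$$
Hence (9), together with $\partial_jh_{ak}=0$ for $j\notin a$, is equivalent to
$$
\sum_au_{a0}=0,\qquad \partial_ju_{ak}=\beta_{0j}\,u_{a,k+1}\quad(j\notin a,\ 0\le k\le q).\tag{10}
$$
This system has constant coefficients.

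Fix $x_0\in\mathcal X$. For $0<\tau<1$, the functions $\tau^ku_{ak}\{x_0+\tau(x-x_0)\}$ solve (10) on a neighborhood of $\bar{\mathcal X}$. They converge to $u$ in $L^2(\mathcal X)$ as $\tau\uparrow1$. After mollifying, we may thus assume that $u$ is a smooth solution on an open convex neighborhood of $\bar{\mathcal X}$.

The approximation theorem [18, Section 7.6] states the following. On an open convex set, every smooth solution of a homogeneous linear system with constant coefficients is a limit in $C^\infty$ of sums of solutions $Q(x)e^{\zeta^\top x}$, where $Q$ is a vector of polynomials and $\zeta\in\mathbb C^p$. Taking real parts, we may therefore assume that $u$ is entire.

Now truncate the Taylor series of $u_{ak}$ at degree $d-k$. The truncations still solve (10), and they converge uniformly on $\bar{\mathcal X}$ as $d\to\infty$. Transforming back gives polynomials $h_{ak}$ that depend only on $x_a$ and satisfy (9) identically.

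*Case (c).* We may replace the law of $X$ by the product of its marginals. Let $q=0$. By (8), the $(J,W)$ terms of the $h_{a0}$ sum to zero over the patterns $a\supseteq J\cup W$. Approximate all but one of them by polynomials in $x_{J\cup W}$, and define the last as minus their sum.

Let $q=1$. By Lemma 1, $\sum_ah_{a1}$ is a finite sum of functions $g$ of the form (6), with $\phi\in L^2$. Each gives a solution of (9) when the terms of $g$ and the surviving terms of $-g\ell$ are assigned to patterns. The entries of this solution are $\phi$ times fixed polynomials, so it is approximated by replacing $\phi$ with polynomials. After these solutions are subtracted, $\sum_ah_{a1}=0$ and hence $\sum_ah_{a0}=0$. The case $q=0$ applies to both sums. ∎

### Proof of Theorem 1

*Step 1: consistency.* Let $Q_n$ be the fitted law and $b_n$ its coefficient. The empirical law of $O$ converges almost surely in $W_r$ to the true law, and therefore so does the law of $O$ under $Q_n$.

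Under $Q_n$, the law of $X_j$ equals its conditional law given any pattern containing $j$. Thus all one-dimensional marginals of $Q_n$ converge in $W_r$, and $(Q_n,b_n)$ is relatively compact. Independence is preserved in the limit. So are the equations
$$
E[\phi(X)1\{A=a\}(\varepsilon^k-\mu_{ak})]=0
$$
for bounded continuous $\phi$, by uniform integrability. Every limit point thus belongs to the model and has the true distribution of $O$. If $\beta_0$ is identified, $b_n\to\beta_0$. The converse in (i) is immediate.

*Step 2: the root-$n$ rate.* Near $\theta_0$, the $m$th item of $\psi_a$ and its first two derivatives are bounded by $C(1+|Y|^r)/m$, by our scaling. Hence $\psi_a$ takes values in $\ell^2$, and $D_B\to D$ in norm. Computing second moments conditionally on the patterns gives
$$
\|\hat U(\theta_0)\|+\|\hat D(\theta_0)-D_B\|=O_p(n^{-1/2}).
$$
With probability tending to one, the second derivatives of $\hat U$ are bounded by a constant near $\theta_0$. By the rank condition, the least singular value of $\hat D$ is then bounded below on a fixed small ball around $\theta_0$.

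On that ball, Taylor's formula shows that one iteration $\theta\mapsto\theta'$ satisfies
$$
\|\theta'-\theta_0\|\le C\|\hat U(\theta_0)\|+C\|\theta-\theta_0\|^2\le C\|\hat U(\theta_0)\|+\tfrac12\|\theta-\theta_0\|.
$$
The starting value is consistent by Step 1 and (4). Since $2^{-\log n}=o(n^{-1/2})$, we get $\tilde\theta-\theta_0=O_p(n^{-1/2})$.

*Step 3: paths.* Assume (C2), and let $f_a(y\mid x)$ be the conditional density of $Y$. It is bounded away from zero and infinity for $y$ in any bounded interval. Choose bounded functions $e_0,\dots,e_r$ supported on $[-1,1]$ with $\int y^ie_k(y)\,dy=1\{i=k\}$ for $0\le i,k\le r$. With $\mu_{a0}=1$, put $m_{ak}(x;\theta)=\sum_i\binom ki\mu_{ai}(x^\top b)^{k-i}$.

Replace $\pi_a$ by $\pi_a\{1+ts_0(a)\}$ and $P_X$ by $(1+ts_1)P_X$, where $s_0$ and $s_1$ are bounded and centered. Replace $f_a$ by
$$
f_a(y\mid x)+\sum_{k=1}^r\{m_{ak}(x;\theta_0+t\dot\theta)-m_{ak}(x;\theta_0)\}e_k(y)+t\sum_l\phi_l(x,a)\chi_l(y).\tag{11}
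$$
The last sum is finite, and each $\phi_l$ is bounded. Each $\chi_l$ is bounded, compactly supported and orthogonal to $1,y,\dots,y^r$ for Lebesgue measure. In $\mathcal M^\circ$ the $\phi_l$ do not depend on $a$.

For small $t$ this is a smooth path with parameter $\theta_0+t\dot\theta$. Its score is
$$
\dot\theta^\top s_\theta+s_0(A)+s_1(X)+\sum_l\phi_l(X,A)\chi_l(Y)/f_A(Y\mid X),
$$
where $s_\theta$ is a fixed bounded random vector. These scores form a linear space.

Define
$$
\Psi=\sum_a\frac{1\{A=a\}}{\pi_a}\big[\psi_a(\theta_0)-E\{\psi_a(\theta_0)\mid A=a\}\big],\tag{12}
$$
so that $E\Psi\Psi^\top=\Omega$. Differentiating the unbiasedness equation (3) along any smooth path gives
$$
E(\Psi s)=D\dot\theta.\tag{13}
$$
Let $\mathcal E$ be the closed span in $L^2(P)$ of the entries of $\Psi$, and let $s^*$ be the projection of $s_\theta$ on $\mathcal E$. By (13), $D=E(\Psi s^{*\top})$. It follows that $\mathcal I=E(s^*s^{*\top})$. This matrix is finite, and it is nonsingular exactly when $D$ is injective. It also follows that on every smooth path
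$$
E(s^*s)=\mathcal I\dot\theta.\tag{14}
$$

*Step 4: normality.* Put $G_n=(\Omega_B+\lambda_nI)^{-1}D_B$. Its $j$th column minimizes
$$
E(s_j^*-c^\top\Psi_B)^2+\lambda_n\|c\|^2.
$$
Comparison with any fixed, finitely supported $c$ shows that $G_n^\top\Psi_B\to s^*$ in $L^2$. Consequently $G_n^\top D_B\to\mathcal I$. Also $\|G_n\|=O(\log n)$.

By (C2), the Hilbert–Schmidt norm of $\psi_a\psi_a^\top$ has a finite moment of some order above one. Truncating it at $n^{1/4}$ and using Step 2 gives $\|\hat\Omega(\tilde\theta)-\Omega_B\|=O_p(n^{-\gamma})$ for some $0<\gamma\le1/4$. The sample version $\hat G$ of $G_n$ therefore satisfies $\|\hat G-G_n\|=O_p(n^{-\gamma}\log^2n)$, and $\hat{\mathcal I}\to\mathcal I$ in probability.

Taylor's formula and $n_a/n-\pi_a=O_p(n^{-1/2})$ give
$$
\hat U(\tilde\theta)+\hat D(\tilde\theta)(\tilde\theta-\theta_0)=\frac1n\sum_{i=1}^n\Psi_B(O_i)+O_p(n^{-1}).
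$$
The average on the right has norm $O_p(n^{-1/2})$. Hence
$$
\sqrt n(\hat\theta-\theta_0)=\hat{\mathcal I}^{-1}\frac1{\sqrt n}\sum_iG_n^\top\Psi_B(O_i)+o_p(1)=\mathcal I^{-1}\frac1{\sqrt n}\sum_is^*(O_i)+o_p(1).
$$
Normality follows. Regularity follows from (14) and Le Cam's third lemma. This proves (ii).

*Step 5: the list is complete.* Let $\Lambda$ be the closure of the observed scores $E(s\mid O)$ of the paths (11) with $\dot\theta=0$. By (13), $\mathcal E\perp\Lambda$. We show that under (C3), every centered, square-integrable function $\Xi(O)$ orthogonal to $\Lambda$ lies in $\mathcal E$.

Write $\Xi=\sum_a1\{A=a\}\xi_a(X_a,Y)/\pi_a$. Orthogonality to all $s_0$ and $s_1$ gives
$$
E(\xi_a\mid A=a)=0,\qquad\sum_aE(\xi_a\mid X,A=a)=0.\tag{15}
$$
The map in (12) is linear and continuous. It therefore suffices to approximate $(\xi_a)$ in $L^2$ by linear combinations of items in our list.

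Define
$$
\xi_a^*(x_a,y)=\sum_{k=0}^ry^k\int\xi_a(x_a,y')e_k(y')\,dy',\qquad \rho_a=\xi_a-\xi_a^*.
$$
By (C2), the coefficients of $\xi_a^*$ and $\xi_a^*$ itself are square-integrable. For a bounded, compactly supported $e$, take $\chi=e-\sum_ke_k\int y^ke(y)\,dy$ in (11). Orthogonality to this score gives
$$
\sum_aE\Big\{\phi(X,a)\int\rho_a(X_a,y)e(y)\,dy\Big\}=0.
$$
In $\mathcal M$ this implies $\rho_a=0$ for every $a$. In $\mathcal M^\circ$ it implies $\sum_a\rho_a=0$. In both models, the second equation in (15) thus holds for $\xi^*$.

Write $\xi_a^*=\sum_kh_{ak}(x_a)H_{ak}(y)$. That equation becomes (9). Since $E(Y^{2r}\mid X,A)$ is bounded, Lemma 2 gives the required approximation of $\xi^*$.

It remains to approximate $\rho$ in $\mathcal M^\circ$. Multiplying by $1\{|y|\le R\}$ preserves $\sum_a\rho_a=0$, and changes $\rho$ arbitrarily little for large $R$. On $|y|\le R$, the law of $(X,Y)$ is comparable to the product of $P_X$ and Lebesgue measure. Expand
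$$
\rho_a=\sum_m\rho_{am}(x_a)\varphi_m(y)
$$
in an orthonormal basis of $L^2[-R,R]$, and keep finitely many terms. For each $m$ we have $\sum_a\rho_{am}=0$. By Lemma 2 with $q=0$, we may replace the $\rho_{am}$ by polynomials summing to zero. Finally, approximate $\varphi_m$ in $L^2(P_Y)$ by polynomials in $\tanh y$. Hence $\Xi\in\mathcal E$.

*Step 6: lower bounds.* By Step 5, $s^*$ is the residual of $E(s_\theta\mid O)$ after projection on $\Lambda$. In particular, its entries lie in the closure of the linear space of observed scores.

If $\mathcal I$ is nonsingular, (14) shows that $\mathcal I^{-1}s^*$ is the efficient influence function. The convolution theorem [19, Theorem 25.20] states that, for a linear tangent set, the limit law of a regular estimator has as a convolution factor the centered normal law with the covariance of this function. We apply it to the $\beta$ coordinates.

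If the rank condition fails, we use the zero-information argument of [20]. Take $\dot\theta=(\dot\beta,\dot\mu)\ne0$ with $D\dot\theta=0$. The equations from (4) are triangular in $\mu$, so $\dot\beta\ne0$. Since $\dot\theta^\top s^*=0$, there are paths with this $\dot\theta$ whose observed score has arbitrarily small norm $\kappa$.

The $\chi^2$ divergence between the laws of the observed sample under $P_{1/\sqrt n}$ and under $P$ tends to $e^{\kappa^2}-1$. The limit law of a regular estimator would therefore equal its own translate by $\dot\beta$. This is impossible. ∎

### Proof of Theorem 2 and Corollary 1

(i) The spanning statement is Lemma 1. If $j$ is a hub, every polynomial in $x_j$ is an instrument.

Suppose there is no hub. Let $J\ne\emptyset$, and choose $j\in J$ and $k$ with $\{j,k\}\notin\mathcal K$. For any $W$ with $J\cup W\in\mathcal K$, condition (5) with $T=W\cup\{k\}$ reduces to $c_W=0$. So $\mathcal C_J=\{0\}$, and $\dim\mathcal G_b=\dim\mathcal C_\emptyset$.

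(ii) Take an identity with $k\le1$, and put $g=\sum_ah_{a1}$. Its population moment is
$$
E\{g(X)X^\top(\beta_0-b)\}+\sum_a(\mu^0_{a1}-\mu_{a1})\,Eh_{a1}.\tag{16}
$$
The corresponding entry of $D\dot\theta$ is $E(gX^\top\dot\beta)+\sum_a\dot\mu_{a1}Eh_{a1}$. As in Lemma 2, every $g\in\mathcal G_{\beta_0}$ arises from an identity.

If $D\dot\theta=0$, the choice $h_{a1}=1=-h_{a'1}$ makes $\dot\mu_{a1}$ constant in $a$. The choice $g=1$ shows that the constant is $-EX^\top\dot\beta$. With this $\dot\mu$, the entries of $D\dot\theta$ are $\mathrm{Cov}(g,X^\top\dot\beta)$. This proves (ii).

(iii) Suppose that another law with parameter $(b,\mu)$ has the same distribution of $O$. Then (16) vanishes for all polynomials satisfying (2) at this $b$. The same choices of $h$ give (7).

For Corollary 1, apply these two arguments with $g=x_j$. If all pairs lie in $\mathcal K$, then $x_j(t-x^\top b)$ gives a pattern identity, and only second moments are involved. We obtain $\mathrm{Var}(X)(\beta_0-b)=0$ for an equivalent law, and $\mathrm{Var}(X)\dot\beta=0$ if $D\dot\theta=0$. In the latter case (4) then gives $\dot\mu=0$.

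We now prove the converse in (iii). Affine changes of individual coordinates preserve the model, so take the box to be $[-\sqrt3,\sqrt3]^p$. Let $f$ be the density of $X$ with respect to the uniform law. Inner products refer to the uniform law. Write the expansion (8) with $x^W$ in place of $z^W$; it is now orthogonal.

Let $b$ solve (7), and put $\delta=(x-EX)^\top(b-\beta_0)$. Expand $f\delta=\sum d_{J,W}x^W$. The coordinate projections are bounded on $L^\infty$, so $\|d_{J,W}\|_\infty\le C\|b-\beta_0\|$.

We seek
$$
u=\sum_{J\in\mathcal K,\ J\cup T\notin\mathcal K}u_{J,T}\,x^T,\qquad u_{J,T}\in N_J,
$$
such that $f\delta+u\,x^\top b$ is orthogonal to all observable functions. The function $u$ has this property by construction. Pair $f\delta+u\,x^\top b$ with $\phi x^W$, where $\phi\in N_J$ and $J\cup W\in\mathcal K$, and multiply by $b^W=\prod_{j\in W}b_j$. The requirement becomes
$$
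\sum_{j:\ J\cup W\cup\{j\}\notin\mathcal K}b^{W\cup\{j\}}\,u_{J,W\cup\{j\}}=-b^Wd_{J,W}\qquad(J\cup W\in\mathcal K).
$$
For each $J$ this is a finite linear system in the unknowns $b^Tu_{J,T}$. Its matrix does not depend on $b$, and the kernel of its transpose is $\mathcal C_J$. It is therefore solvable if $\sum_Wc_Wb^Wd_{J,W}=0$ for all $c\in\mathcal C_J$.

The inner product of this sum with a polynomial $\phi\in N_J$ is $E\{g(X)\delta(X)\}$, with $g$ as in (6). It vanishes by (7), and such $\phi$ are dense in $N_J$. A fixed generalized inverse now gives a solution with $\|u\|_\infty\le C\|b-\beta_0\|$, since the entries of $b$ stay away from zero.

Put $\mu_{a1}=\mu^0_{a1}-EX^\top(b-\beta_0)$ and $v_a=f\delta+u\,(x^\top b+\mu_{a1})$. Given $A=a$, let $(X,Y)$ have density
$$
f(x)f_a(y\mid x)+u(x)e_0(y)+v_a(x)e_1(y).
$$
This is positive for $b$ near $\beta_0$. Its integral over $y$ is $f+u$, so $A\perp X$. Its integral against $y$ is $(f+u)(x^\top b+\mu_{a1})$, so (1) holds with coefficient $b$. In $\mathcal M^\circ$ it does not depend on $a$.

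Finally, $u$ and $v_a$ are orthogonal to all functions of $x_a$, so they integrate to zero over the missing coordinates. The distribution of $O$ is unchanged. ∎

### Proof of Theorem 3

(i) Sufficiency is Corollary 1. Suppose $\{j,k\}\notin\mathcal K$, and let $X$ be uniform on the standardized box. By Lemma 1 and orthogonality, (7) reduces to
$$
\sum_lc_{\{l\}}b_l(\beta_{0l}-b_l)=0,\qquad c\in\mathcal C_\emptyset.
$$
Since $c_{\{j\}}+c_{\{k\}}=0$, the vectors $(c_{\{l\}})_l$ span a proper subspace of $\mathbb R^p$. A basis of it gives fewer than $p$ equations, with independent gradients at $\beta_0$. There are thus other solutions arbitrarily near $\beta_0$, and Theorem 2(iii) applies.

(ii)–(iv) Let $\mathcal G_b^d$ be the space of instruments of degree at most $d$. Choose $d$ so that $\mathcal G_{\beta_0}^d$ has dimension at least $\min(\nu,p+1)$ modulo constants. The space $\mathcal G_b^d$ is the kernel of a matrix that is linear in $b$. By rescaling, its dimension is the same for all $b$ without zero entries. By semicontinuity, it is at least as large for every other $b$.

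Consider the Euclidean space of moments of $X$ of orders $1$ to $d+1$. For a fixed mean $\bar x$, the quantity
$$
\mathrm{Cov}(g,v^\top X)=E\{g(X)\,v^\top(X-\bar x)\}
$$
is affine in the other moments. Its linear part is nonzero if $g$ is nonconstant and $v\neq0$, because the product then has degree at least two. Bilinearity gives two facts.

- For fixed $v\ne0$, vanishing for all $g$ in a space of dimension $k$ modulo constants defines a set of moments of codimension $k$.
- For fixed nonconstant $g$, vanishing for all $v$ defines a set of codimension $p$.

We use a standard dimension bound [21, Sections 2.8 and 9.3]. If a semialgebraic family of sets of codimension at least $k$ is indexed by a set of dimension less than $k$, then its union lies in the zero set of a nonzero polynomial. The three families below are semialgebraic by the Tarski–Seidenberg theorem.

If $\nu>p$, index by $b\ne\beta_0$, and take $v=\beta_0-b$ and $g\in\mathcal G_b^d$. The index set has dimension $p$ and each set has codimension at least $p+1$. So generically (7) has no other solution, and $\beta_0$ is identified.

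If $\nu\ge p$, index by unit vectors $v$, and take $g\in\mathcal G_{\beta_0}^d$. The index set has dimension $p-1$. So generically the vectors $\mathrm{Cov}(g,X)$ span $\mathbb R^p$, which is the rank condition. This proves (ii).

If $\nu\le p$, index by the unit sphere of $\mathcal G_{\beta_0}$ modulo constants, which has dimension $\nu-1$. Generically, $g\mapsto\mathrm{Cov}(g,X)$ then has rank $\nu$. Near $\beta_0$, Theorem 2(i) writes (7) as $\nu$ polynomial equations in $b$, with gradients $-\mathrm{Cov}(g,X)$ at $\beta_0$. By the implicit function theorem their solutions form a manifold of dimension $p-\nu$. By Theorem 2(iii), these are exactly the nearby coefficients compatible with the distribution of $O$. This proves (iii) and the second claim of (iv).

Finally, if $\nu<p$, the rank condition fails at every law by Theorem 2(ii). Theorem 1(iii) then excludes regular estimators. ∎
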